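# Decoding Complex-to-Real Sketches: Polynomially Many Rows Suffice for Tensor Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex-to-Real (CtR) sketches compress a tensor product of $p$ vectors with a variance of order $2^p$, compared to $3^p$ for real weights. We ask whether this exponential cost belongs to the sketch or to the inner product used to read it. For Gaussian weights, it belongs to the inner product. We give a nonlinear decoder that recovers the inner product of two unit tensor products, up to a fixed error $\epsilon$, from an unmodified CtR-sketch with $O(p^{\ln(1/\epsilon)})$ rows. We prove that this is optimal among all decoders. For real weights, the optimal number of rows is $\exp((4/\pi+o(1))\sqrt{2p\ln(1/\epsilon)})$, and for quaternion weights it is bounded independently of $p$. Complex weights thus turn a superpolynomial requirement into a polynomial one. The gain requires decoding sketches in pairs: inner products of arbitrary nonlinear features of the sketches still need exponentially many rows.

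## 1 INTRODUCTION

A linear sketch replaces a vector $x$ by a short random image $Sx$. Using it involves two choices: the distribution of $S$, and the rule that turns $Sx$ and $Sy$ into an estimate of $x^\top y$. For a dense Gaussian matrix the second choice only affects constants, since the inner product of the sketches already attains the optimal order of $\epsilon^{-2}$ rows.

For tensor products $x=\otimes_{i=1}^p x_i$, dense matrices are too large to apply. Kar and Karnick (2012) use rows that are themselves tensor products, so that each coordinate of the sketch is a product of $p$ random projections. The inner product of two such sketches has a variance of order $3^p$ per row. Wacker, Ohana and Filippone (2023) lower this to $2^p$ by drawing complex weights and storing the real and imaginary parts of the result. They call this a *Complex-to-Real (CtR)* sketch. The known ways of removing the exponential dependence altogether replace the sketch by a tree or a train of smaller ones (Ahle et al., 2020; Cazeaux et al., 2026).

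In this work, we keep the sketch and ask how much it knows about $x^\top y$. The large variance comes from the moduli of the coordinates, which spread over many orders of magnitude. Their phases behave much better, and how fast the phases decorrelate depends on whether the weights are real, complex or quaternionic.

Our contributions are the following (see Table 1): 1) In Section 3.2, we determine the number of rows that real and CtR Gaussian sketches need under optimal decoding. It is polynomial in $p$ for CtR-sketches and superpolynomial for real ones. 2) In Section 3.3, we show that it is bounded in $p$ for quaternion weights. 3) In Section 3.4, we show that nonlinear feature maps of the sketch cannot share this gain. 4) In Section 4, we construct the decoder that attains our bounds.

**Table 1:** Rows of a Gaussian sketch as a function of $p$, at fixed accuracy. In the second line, the lower bound approaches the stated base as the error and the failure probability tend to zero.

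| Decoder | Real | Complex (CtR) | Quaternion |
|---|---|---|---|
| Inner product, variance bound (known) | $3^p$ | $2^p$ | $1.5^p$ |
| Inner product of arbitrary features (Thm. 3.6) | $(2.074\ldots)^p$ | $(1.526\ldots)^p$ | not studied |
| Arbitrary (Thms. 3.3 and 3.5) | $e^{(4/\pi+o(1))\sqrt{2p\ln(1/\epsilon)}}$ | $\Theta(p^{\ln(1/\epsilon)})$ | $O(\epsilon^{-4})$ |

## 2 PRELIMINARIES

**Notation.** Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$. Its real dimension is $\beta\in\{1,2,4\}$, and we set $b=\beta/2$ and $\langle u,v\rangle=\mathrm{Re}(u\bar v)$. A standard Gaussian in $\mathbb F$ has $\beta$ independent $\mathcal N(0,1/\beta)$ coordinates. We write $(a)_n=a(a+1)\cdots(a+n-1)$, and $\gamma$ for Euler's constant. The letters $c,C$ denote positive absolute constants that may change between occurrences. In asymptotic statements as $p\to\infty$, implied constants may depend on $\epsilon$.

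**Inputs.** We consider $x=\otimes_{i=1}^p x_i$ and $y=\otimes_{i=1}^p y_i$, with unit vectors $x_i,y_i\in\mathbb R^{d_i}$ and $d_i\ge2$. The target is
$$k=x^\top y=\prod_{i=1}^p\rho_i,\qquad \rho_i=x_i^\top y_i .$$
Other norms are handled by storing one extra number per input. Equal factors give the polynomial kernel.

### 2.1 Sketches and Decoders

Let $w_{i,\ell}\in\mathbb F^{d_i}$ have independent standard Gaussian entries. The sketch with $D$ rows is
$$\Phi(x)_\ell=(w_{1,\ell}^\top x_1)\cdots(w_{p,\ell}^\top x_p),\qquad \ell=1,\dots,D .$$
It is linear in $x$, has $\beta D$ real coordinates, and takes $O(D\sum_i d_i)$ time to compute. For $\mathbb F=\mathbb C$ it is, up to scaling, the Gaussian CtR-sketch of Wacker et al. (2023, Alg. 1).

The pairs $(U_\ell,V_\ell)=(\Phi(x)_\ell,\Phi(y)_\ell)$ are independent copies of
$$U=Z_1\cdots Z_p,\qquad V=Z_1'\cdots Z_p' ,$$
where the $(Z_i,Z_i')$ are independent pairs of standard Gaussians with correlation $\rho_i$.

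A *decoder* is a measurable function $\hat k$ of $(\Phi(x),\Phi(y))$. We define $D_{\mathbb F}(p,\epsilon,\delta)$ as the least $D$ for which some decoder satisfies
$$\Pr\{|\hat k-k|\le\epsilon\}\ge1-\delta\quad\text{for all unit tensor products }x,y .$$
This number does not depend on the $d_i$.

## 3 ANALYSIS OF DECODED SKETCHES

We first isolate the part of a row that stays informative when $p$ is large. We then show that it determines the optimal number of rows.

### 3.1 Phase Correlations

For nonzero $u,v\in\mathbb F$, let
$$\omega(u,v)=\frac{\langle u,v\rangle}{|u||v|},\qquad L(u,v)=\ln\frac{|v|}{|u|}.$$
For complex $|s|<1/2$, we define
$$M(s)=\mathbb E\big[\omega(U,V)\cosh(sL(U,V))\big],\qquad H=M(0).$$
The *phase correlation* $H$ is the mean of a bounded variable, so it is easy to estimate. It does not determine $k$, but the function $M$ does.

**Lemma 3.1 (Phase Moments).** *We have $H=\prod_i h(\rho_i)$, where*
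$$h(\rho)=\sum_{n\ge0}a_n\rho^{2n+1},\qquad a_n=\frac{\Gamma(b+\frac12)^2}{\Gamma(b)\Gamma(b+1)}\,\frac{(\frac12)_n^2}{n!\,(b+1)_n},\qquad \sum_{n\geq0} a_n=1 .$$
*The function $M$ extends analytically to $|s|<2$, and $M(1)=k$. If $H\neq0$ and $\Lambda\ge\ln(1/|H|)$, then:*

1. *$M=He^{Q}$ on $|s|\le1.1$, where $Q$ is even and analytic, $Q(0)=0$ and $|Q|\le11\Lambda$.*
2. *$\mathbb E\cosh(sL(U,V))\le\exp(Cs^2\Lambda)$ for real $|s|\le1/4$.*

**Proof.** Appendix A.1. ∎

**Lemma 3.2 (Decay of the Phase Correlation).** *Let $\tau_p(a)=h(a^{1/p})^p$. Then $H$ has the sign of $k$, and $|H|\ge\tau_p(|k|)$. For fixed $\epsilon\in(0,1)$ and $p\to\infty$,*
$$\tau_p(\epsilon)^{-2}=\begin{cases}\Theta\big(e^{\frac4\pi\sqrt{2p\ln(1/\epsilon)}}\big)&(\mathbb F=\mathbb R),\\[2pt] \Theta\big(p^{\ln(1/\epsilon)}\big)&(\mathbb F=\mathbb C),\\[2pt] (1+o(1))\,\epsilon^{-3}&(\mathbb F=\mathbb H).\end{cases}$$
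*The same asymptotics hold for $h(\epsilon^{1/(p+1)})^{-2p}$. For $\mathbb F=\mathbb H$, we also have $\tau_p(\epsilon)\ge\epsilon^{3/2}$ for every $p$.*

**Proof.** Appendix A.2. ∎

The three rates have a geometric explanation. In the hardest case, each $y_i$ makes an angle $\theta\asymp p^{-1/2}$ with $x_i$. The direction of $Z_i$ then turns by at most about $\min\{1,\theta/|Z_i|\}$, so what matters is how often a Gaussian lands near zero. The mean square of this quantity has order $\theta$, $\theta^2\ln(1/\theta)$ and $\theta^2$ in dimensions one, two and four. Summing over the factors gives $\sqrt p$, $\ln p$ and $1$.

### 3.2 Optimal Number of Rows for Real and CtR-Sketches

Our main result shows that the cost of detecting the phase correlation is the cost of the whole problem.

**Theorem 3.3 (Optimal Number of Rows).** *Fix $\epsilon\in(0,1)$. As $p\to\infty$, uniformly in $\delta\in(0,1/3]$,*
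$$D_{\mathbb C}(p,\epsilon,\delta)=\Theta\big(p^{\ln(1/\epsilon)}\,\ln(1/\delta)\big),$$
$$D_{\mathbb R}(p,\epsilon,\delta)=\exp\Big(\frac4\pi\sqrt{2p\ln(1/\epsilon)}+O(p^{0.4})\Big)\ln(1/\delta).$$

**Proof.** The upper bounds are proved in Appendix B.2, and the lower bounds in Appendices C.1–C.3. ∎

For tensor products, this removes both the factor $2^p$ and the term $\ln^p(1/\delta)$ from the guarantee of Wacker et al. (2023, Cor. 3.3). The lower bounds only use the task of telling $(x,y)$ from $(x,-y)$, with all $\rho_i$ equal. They therefore also apply to polynomial kernels of odd degree.

A decoder could also be shown the weights. In high dimension, this does not help.

**Proposition 3.4 (Known Weights).** *The lower bounds of Thm. 3.3 also hold for decoders that are given all $w_{i,\ell}$, if the same $D$ must work for arbitrarily large $d_1=\dots=d_p$.*

**Proof.** Appendix C.4. ∎

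Gaussian weights cannot be replaced by Rademacher weights here, although the latter have a smaller variance. With $x_i=(1,1)^\top/\sqrt2$, a complex Rademacher row is nonzero with probability $(3/4)^p$ (see Meyer et al., 2025, Thm. 18). Any decoder then needs $\Omega((4/3)^p)$ rows to tell $(x,x)$ from $(x,-x)$. Optimal decoding thus reverses the ranking of the two distributions.

### 3.3 Quaternion Weights

In dimension four, $|Z_i|^{-2}$ becomes integrable, and the dependence on $p$ disappears.

**Theorem 3.5 (Quaternion Sketches).** *For all $p$, $\epsilon\in(0,1)$ and $\delta\in(0,1/3]$,*
$$D_{\mathbb H}(p,\epsilon,\delta)\le C\epsilon^{-4}\ln(1/\delta).$$
*For $\epsilon\le c$ and $p\ge p_0(\epsilon)$, we have $D_{\mathbb H}(p,\epsilon,\delta)\ge c\,\epsilon^{-3}\ln(1/\delta)$.*

**Proof.** Appendices B.3 and C.2. ∎

At fixed accuracy, this gives a linear sketch of constant size that is computed in time $O(\sum_i d_i)$.

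### 3.4 Feature Maps Remain Exponential

Kernel methods often need an estimate of the form $\langle\phi(\Phi(x)),\phi(\Phi(y))\rangle$, so that a linear model can be trained on the features. The map $\phi$ could normalize or clip the sketch, or be any fixed neural network. The next theorem covers all such choices. Let
$$\sigma=\mathbb E\big[|Z_1|^2\ln|Z_1|^2\big]=\begin{cases}2-\gamma-\ln2&(\mathbb F=\mathbb R),\\ 1-\gamma&(\mathbb F=\mathbb C).\end{cases}$$

**Theorem 3.6 (Feature Maps).** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $\epsilon\in(0,1)$. Let $\phi$ be a measurable map from $\mathbb F^D$ to a separable real Hilbert space. Suppose that*
$$\Pr\big\{|\langle\phi(\Phi(x)),\phi(\Phi(y))\rangle-k|\le\epsilon\big\}\ge1-\epsilon$$
*for all unit tensor products $x,y$. Then $D\ge\epsilon\exp((\sigma-C\sqrt\epsilon)\,p)$. Conversely, $\phi(u)=u/\sqrt D$ has this property with $D=\exp(\sigma p+O(\sqrt p))$.*

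**Proof.** Appendix D. ∎

The converse is the standard entropy threshold of importance sampling (Chatterjee and Diaconis, 2018). We include it to show that the lower bound has the right base as $\epsilon\to0$.

## 4 THE PHASE DECODER

By Lem. 3.1, we would like to evaluate $M$ at $s=1$. Its empirical counterpart
$$\hat M(s)=\frac1D\sum_{\ell=1}^D\omega(U_\ell,V_\ell)\cosh(sL(U_\ell,V_\ell)),\qquad \hat H=\hat M(0),$$
is too noisy there for real and complex weights. However, $M$ has no zeros in a disc of radius greater than one. We can therefore reach $s=1$ from a few derivatives of $\log M$ at the origin, as in the interpolation method of Barvinok (2016). When $\hat H\ne0$, we expand around $s=0$ and define
$$\log\frac{\hat M(s)}{\hat H}=\sum_{j\ge1}\hat q_js^{2j},\qquad \hat k_J=\hat H\exp\Big(\sum_{j=1}^J\hat q_j\Big).$$
This uses $J+1$ empirical moments and $O(DJ+J^2)$ arithmetic operations.

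**Lemma 4.1 (Extrapolation).** *Let $H\ne0$, $\Lambda\ge\max\{2,\ln(1/|H|)\}$, $\eta\in(0,1]$ and $J=\lceil6\ln(212\Lambda/\eta)\rceil$. If*
$$D\ge C\,H^{-2}\eta^{-2}(256\Lambda)^{2J},$$
*then $|\hat k_J-k|\le\eta|k|$ with probability at least $0.9$.*

**Proof.** Appendix B.1. ∎

For fixed $\eta$, the overhead over $H^{-2}$ is $\exp(O(\ln^2\Lambda))$. Alg. 1 absorbs even this factor, because near the threshold $|k|=\epsilon$ only the sign of $k$ is needed.

> **Algorithm 1: Phase Decoder (real and complex weights)**
>
> **Input:** Sketches $\Phi(x),\Phi(y)$ and accuracy $\epsilon$.
>
> 1. Set $\tau=\tau_p(\epsilon)$, $\tau'=\tau_p(\min\{2\epsilon,\sqrt\epsilon\})$, $\Lambda=2+\ln(1/\tau')$ and $J=\lceil6\ln(212\Lambda/\epsilon)\rceil$.
> 2. If $|\hat H|\le\tau/2$, **return** $0$.
> 3. If $\tau/2<|\hat H|\le\tau'/2$, **return** $\epsilon\,\mathrm{sgn}(\hat H)$.
> 4. Otherwise, **return** $\hat k_J$.

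## 5 RELATED WORK

The sketches of Section 2.1 are also called **Khatri–Rao sketches**. Ahle et al. (2020) prove Johnson–Lindenstrauss bounds for them, and Beretta and Musco (2026) obtain subspace embeddings with a nearly optimal dependence on the subspace dimension. The benefit of **complex weights** is analyzed by Wacker et al. (2023), by Meyer and Avron (2023) for trace estimation, and by Sharma et al. (2026) for TensorSketch. **Quaternion weights** are used to lower the variance of tensor norm estimates by Chen et al. (2026), and of permanent estimates by Chien et al. (2003). These sketching results use quadratic estimators, and their worst-case bounds are exponential in $p$.

**Hierarchical and tensor train sketches** (Ahle et al., 2020; Cazeaux et al., 2026) have a polynomial dependence on $p$. They apply to arbitrary tensors and yield feature maps, so their guarantees are broader than ours. They require different measurements, with intermediate dimensions that grow with $p$.

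The closest **lower bounds for arbitrary decoders** are those of Meyer et al. (2025). They show that well-conditioned rank-one measurements need exponentially many rows to estimate the norm of a *general* tensor. Their hard instance is a dense Gaussian tensor with a planted component, so it does not constrain tensor products. They also point out the lack of a like-for-like separation between real and complex measurements. Thm. 3.3 gives one for Gaussian sketches.

**Nonlinear decoders** have a long history for unstructured projections (Charikar, 2002; Indyk, 2006; Li et al., 2006). Verma and Pratap (2024) use signs of tensorized projections in a regime where the projections are asymptotically normal, which excludes our inputs. The function $h$ is the arcsine law for $\mathbb F=\mathbb R$ and the function of Haagerup (1987) for $\mathbb F=\mathbb C$. Its general form appears in Briët et al. (2014). The moment formulas of Appendix A.1 are of a classical type (Nabeya, 1951).

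## 6 CONCLUSION

A Gaussian CtR-sketch of a tensor product holds far more information than its variance suggests. Under optimal decoding, real, complex and quaternion weights need a superpolynomial, a polynomial and a bounded number of rows, respectively. For real and complex weights, an exponential number remains necessary when the estimate must be an inner product of features.

Our bounds concern large $p$. We have not optimized their constants or evaluated the decoder empirically. We leave open the exact dependence on $\epsilon$ for quaternion weights, and whether polynomially many complex rows suffice for sums of a bounded number of tensor products.

## STRUCTURE OF THE APPENDIX

- Appendix A proves the lemmas of Section 3.1.
- Appendix B analyzes the decoder and proves the upper bounds of Thms. 3.3 and 3.5.
- Appendix C proves the lower bounds for arbitrary decoders.
- Appendix D proves Thm. 3.6.

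## A PHASE MOMENTS

### A.1 Proof of Lemma 3.1

**One factor.** Let $Z,Z'$ be standard Gaussians with correlation $\rho$, and let $u=b|Z|^2\sim\mathrm{Gamma}(b)$. We use two standard facts about the Laguerre polynomials $\mathcal L_n^{(\alpha)}$.

First, $\mathcal L_n^{(b-1)}(u)$ and $\sqrt b\,Z\,\mathcal L_n^{(b)}(u)$ are Hermite polynomials of degrees $2n$ and $2n+1$. Their squared norms are $(b)_n/n!$ and $b\,(b+1)_n/n!$. Conditioning $Z'$ on $Z$ multiplies a Hermite polynomial of degree $j$ by $\rho^j$.

Second, for $2a+\alpha>-1$ we have, in $L^2(u^\alpha e^{-u}du)$,
$$u^a=\frac{\Gamma(a+\alpha+1)}{\Gamma(\alpha+1)}\sum_{n\ge0}\frac{(-a)_n}{(\alpha+1)_n}\,\mathcal L_n^{(\alpha)}(u).$$

Let $s$ be real with $|s|<1/2$. Taking $\alpha=b$ and $a=(\pm s-1)/2$ gives
$$m_\rho(s):=\mathbb E\big[\omega(Z,Z')e^{sL(Z,Z')}\big]=\sum_{n\ge0}a_n(s)\rho^{2n+1},\qquad a_n(s)=a_n\,g(s)\prod_{j=0}^{n-1}\Big(1-\frac{s^2}{(2j+1)^2}\Big),\tag{1}$$
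where
$$g(s)=\frac{\Gamma(b+\frac{1+s}2)\Gamma(b+\frac{1-s}2)}{\Gamma(b+\frac12)^2}=\prod_{j\ge0}\Big(1-\frac{s^2}{(\beta+1+2j)^2}\Big)^{-1}.$$
Taking $\alpha=b-1$ and $a=\pm s/2$ gives
$$\mathbb E\,e^{sL(Z,Z')}=\sum_{n\ge0}e_n(s)\rho^{2n},\qquad e_n(s)=\frac{\Gamma(b+\frac s2)\Gamma(b-\frac s2)}{\Gamma(b)^2}\,\frac{(\frac s2)_n(-\frac s2)_n}{n!\,(b)_n}.\tag{2}$$

By Stirling's formula, $a_n\asymp n^{-1-b}$. The finite products in (1) are bounded on $|s|<2$, uniformly in $n$. So the series (1) defines an even analytic function on this disc. The case $\rho=1$ shows that $\sum_na_n(s)=\sum_ne_n(s)=1$. At $s=1$, all $a_n(s)$ with $n\ge1$ vanish, and therefore $m_\rho(1)=\rho$.

**A zero-free disc.** For $\rho\ne0$, define
$$\lambda(\rho)=1-\frac{h(\rho)}\rho=\sum_{n\ge1}a_n(1-\rho^{2n}).$$
The values of $a_0$ are $2/\pi$, $\pi/4$ and $9\pi/32$, so $0\le\lambda\le1-2/\pi$.

For $|\rho|<1$, conditionally on $Z$ and $|Z'|$, the direction of $Z'$ has a density proportional to
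$$\exp\big(\kappa\,\omega(Z,Z')\big),\qquad \kappa=\frac{\beta\rho\,|Z||Z'|}{1-\rho^2}.\tag{3}$$
Its conditional mean is therefore $A\,Z/|Z|$, where $A$ is a real function of the two moduli and has the sign of $\rho$. The same holds with $A=\rho$ when $|\rho|=1$. Consequently, the Taylor coefficients of $f=m_\rho/h(\rho)$, which are $\mathbb E[A\,L^{2j}]/((2j)!\,h(\rho))$, are nonnegative.

Let $s_0=1.1$. We have $g(s_0)\le(\pi s_0/2)/\sin(\pi s_0/2)<1.75$. By (1), $|a_n(s_0)|\le0.21\cdot1.75\,a_n\le0.37\,a_n$ for $n\ge1$. Hence, for $|s|\le s_0$,
$$|f(s)-1|\le f(s_0)-1=\frac{1-\sum_{n\ge1}a_n(s_0)(1-\rho^{2n})}{1-\lambda}-1\le\frac{1.37\,\lambda}{1-\lambda}\le2.2\,\lambda\le0.8 .$$
The principal logarithm of $f$ is thus analytic on this disc, and
$$|\log f(s)|\le11\,\lambda(\rho).\tag{4}$$

For real $|s|\le1/4$ and $n\ge1$, formula (2) gives $|e_n(s)|\le Cs^2\,(n-1)!^2/(n!\,(b)_n)\le Cs^2a_n$. Therefore
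$$\mathbb E\,e^{sL(Z,Z')}=1-\sum_{n\ge1}e_n(s)(1-\rho^{2n})\le1+Cs^2\lambda(\rho).\tag{5}$$

**Products.** Condition on all $Z_i$ and $|Z_i'|$. By independence and multilinearity, the conditional mean of $V/|V|$ is $(\prod_iA_i)\,U/|U|$. Moreover, $L(U,V)=\sum_iL(Z_i,Z_i')$. It follows that $M=\prod_im_{\rho_i}$. This gives the formula for $H$, the analytic extension, and $M(1)=k$. If $H\ne0$, then
$$\sum_i\lambda(\rho_i)\le-\sum_i\ln(1-\lambda(\rho_i))=\ln(k/H)\le\Lambda .$$
Claims 1 and 2 now follow from (4) and (5). ∎

### A.2 Proof of Lemma 3.2

The function $h$ is odd and has positive coefficients. So $H$ has the sign of $k$, and $v\mapsto\ln h(e^v)$ is convex and strictly increasing. Jensen's inequality gives $|H|\ge\tau_p(|k|)$.

Let $\rho$ be $\epsilon^{1/p}$ or $\epsilon^{1/(p+1)}$. In both cases, $t:=1-\rho^2=2\ln(1/\epsilon)/p+O(p^{-2})$.

**Real case.** Here $h(\rho)=\frac2\pi\arcsin\rho$, so $\ln h(\rho)=-\frac2\pi\sqrt t+O(t)$.

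**Complex case.** Here $a_n=\frac1{4n^2}+O(n^{-3})$. Since $\sum_{n\ge1}n^{-2}(1-(1-t)^n)=t\ln(1/t)+O(t)$, we obtain $\ln h(\rho)=-\frac t4\ln\frac1t+O(t)$.

**Quaternion case.** Gauss's summation formula gives $\sum_nna_n=1/4$, so $h'(1)=\sum_n(2n+1)a_n=3/2$. Hence $\ln h(\rho)=(\frac32+o(1))\ln\rho$. Jensen's inequality gives $h(\rho)\ge\rho^{3/2}$.

Multiplying each expansion by $-2p$ proves the lemma. ∎

## B UPPER BOUNDS

### B.1 Proof of Lemma 4.1

**Truncation error.** Write $Q(s)=\sum_{j\ge1}q_js^{2j}$, so that $k=H\exp(\sum_jq_j)$. Cauchy's estimate and Lem. 3.1 give $|q_j|\le11\Lambda\cdot1.21^{-j}$. Hence
$$\sum_{j>J}|q_j|\le53\Lambda\cdot1.21^{-J}\le\eta/4,\qquad |Q(s)|\le53\Lambda|s|^2\quad\text{for }|s|\le1 .$$

**Sampling error.** Let $r=1/(16\sqrt\Lambda)$. The last bound gives $|M(s)|\ge|H|/2$ for $|s|\le r$. Write $L=L(U,V)$. We compare the Taylor coefficients of $\hat M$ and $M$, using $(rL)^{2j}/(2j)!\le4^{-j}\cosh(2rL)$:
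$$\mathbb E\sup_{|s|\le r}|\hat M(s)-M(s)|\le\sum_{j\ge0}\frac{r^{2j}}{(2j)!}\sqrt{\frac{\mathbb E L^{4j}}D}\le\frac43\sqrt{\frac{\mathbb E\cosh(4rL)}D}\le\frac C{\sqrt D}.$$
The last step is claim 2 of Lem. 3.1. By Markov's inequality, with probability at least $0.9$,
$$\sup_{|s|\le r}\Big|\frac{\hat M(s)}{M(s)}-1\Big|\le\xi:=\frac C{|H|\sqrt D}.$$

Our assumption on $D$ ensures $6\xi(256\Lambda)^J\le\eta/4$. In particular, $\log(\hat M/M)$ is analytic and bounded by $2\xi$ on $|s|\le r$. This gives $|\ln(\hat H/H)|\le2\xi$ and, by Cauchy's estimate, $|\hat q_j-q_j|\le2\xi(256\Lambda)^j$. Altogether,
$$|\ln(\hat k_J/k)|\le6\xi(256\Lambda)^J+\eta/4\le\eta/2,$$
which implies $|\hat k_J-k|\le\eta|k|$. ∎

### B.2 Real and Complex Case: Upper Bounds of Theorem 3.3

We run Alg. 1 with $D=\lceil40\tau^{-2}\rceil$. By Chebyshev's inequality, $|\hat H-H|\le\tau/2$ with probability at least $0.9$. Assume that this event holds. By Lem. 3.2, $\ln(\tau'/\tau)=\Theta(\Lambda)$ and $\Lambda\to\infty$. In particular, $\tau\le\tau'/2$ for large $p$.

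- If the algorithm stops in step 2, then $|H|\le\tau$, so $|k|\le\epsilon$.
- If it stops in step 3, then $\hat H$ has the sign of $k$. Moreover $|H|\le\tau'$, so $|k|\le2\epsilon$. The error is at most $\epsilon$.
- It can reach step 4 only on inputs with $|H|\ge\tau'/4$. For such inputs, Lem. 4.1 with $\eta=\epsilon$ requires $\tau'^{-2}\exp(O(\ln^2\Lambda))=o(\tau^{-2})$ rows. So $|\hat k_J-k|\le\epsilon$ outside an event of probability $0.1$.

The total failure probability is at most $0.2$. The median over $O(\ln(1/\delta))$ disjoint blocks of rows reduces it to $\delta$. Lem. 3.2 gives the stated bounds. ∎

### B.3 Quaternion Case: Upper Bound of Theorem 3.5

Let $\tau=\epsilon^{3/2}$, $\Lambda=2+\ln(1/\tau)$ and $D=\lceil C\epsilon^{-4}\rceil$. With probability at least $0.9$, we have $|\hat H-H|\le\tau/4$. The decoder has three steps.

If $|\hat H|\le\tau/2$, it returns $0$. In this case $|H|<\tau$, so $|k|<\epsilon$ by Lem. 3.2.

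Otherwise, $|H|\ge\tau/4$. Lem. 4.1 applies with $\eta=1/2$, because $\epsilon^{-3}\exp(C\ln^2\Lambda)\le C\epsilon^{-4}$. If $|\hat k_J|\le\epsilon/2$, then $|k|\le\epsilon$, and the decoder again returns $0$.

In the remaining case, $|k|\ge\epsilon/3$. The decoder returns the ratio estimate
$$\frac1D\sum_{\ell=1}^D\frac{\langle U_\ell,V_\ell\rangle}{|U_\ell|^2}.$$
Since $\mathbb E|Z_i|^{-2}=2$, each term has a second moment of at most
$$\prod_i\mathbb E\frac{|Z_i'|^2}{|Z_i|^2}=\prod_i(2-\rho_i^2)\le k^{-2}\le9\epsilon^{-2}.$$
Its mean is $k$, because $\mathbb E[V\mid Z_1,\dots,Z_p]=kU$. By Chebyshev's inequality, the error exceeds $\epsilon$ with probability at most $0.1$.

The total failure probability is at most $0.3$, and a median completes the proof. ∎

## C LOWER BOUNDS FOR ARBITRARY DECODERS

### C.1 Reduction to the Sign

Take $\rho_i=\rho=\epsilon^{1/(p+1)}$ for all $i$, so that $k>\epsilon$. Let $t=1-\rho^2=\Theta(1/p)$ and $h=h(\rho)$. Let $P_\pm$ be the law of $(U,\pm V)$, which is one row for the input $(x,\pm y)$. Write
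$$\mathrm{Hel}^2=\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2 .$$

A decoder with error at most $\epsilon$ identifies the sign. So the total variation distance between $P_+^{\otimes D}$ and $P_-^{\otimes D}$ is at least $1-2\delta$. Le Cam's inequality then gives $(1-\mathrm{Hel}^2/2)^{2D}\le4\delta(1-\delta)$. Whenever $\mathrm{Hel}^2\le1$ and $\delta\le1/3$, it follows that
$$D\ge c\,\ln(1/\delta)\,/\,\mathrm{Hel}^2 .\tag{6}$$
It remains to bound $\mathrm{Hel}^2$ from above.

### C.2 Complex and Quaternion Case

We reveal all $Z_i$ and $|Z_i'|$. These variables have the same law under both hypotheses, and revealing them can only increase the Hellinger distance.

Write $Z_i'/|Z_i'|=\zeta_i\,Z_i/|Z_i|$. By (3), the $\zeta_i$ are conditionally independent, with densities proportional to $\exp(\kappa_i\,\mathrm{Re}\,\zeta)$ on the group of unit elements of $\mathbb F$. These densities are invariant under conjugation. So $(V/|V|)(U/|U|)^{-1}$ has the conditional law of $\zeta_1\cdots\zeta_p$.

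Convolution with the law of $\zeta_i$ multiplies spherical harmonics of degree $n$ by $I_{n+b-1}(\kappa_i)/I_{b-1}(\kappa_i)$, where $I_j$ is the modified Bessel function. For $n=1$, this multiplier is $A_i$. The Turán inequality $I_{j-1}I_{j+1}\le I_j^2$ (see Amos, 1974) shows that it is at most $A_i^n$ in general.

The harmonics of degree $n$ span a space of dimension at most $(n+1)^2$. With $B=\prod_iA_i$, the $\chi^2$-divergence of $\zeta_1\cdots\zeta_p$ from the uniform law is thus at most $\sum_{n\ge1}(n+1)^2B^{2n}$. The uniform law is invariant under negation. By the triangle inequality, the conditional squared Hellinger distance between the two hypotheses is at most
$$\min\Big\{2,\;4\sum_{n\ge1}(n+1)^2B^{2n}\Big\}\le CB^2 .$$
Since $\mathbb EA_1=h$, averaging gives
$$\mathrm{Hel}^2\le C\,(\mathbb EA_1^2)^p\le C\,\big(h^2+\mathbb E(1-A_1)^2\big)^p .\tag{7}$$

The expansion $I_b(\kappa)/I_{b-1}(\kappa)=1-O(1/\kappa)$ gives $1-A_1\le C\min\{1,1/\kappa_1\}$. For $\rho\ge1/2$, we have $\kappa_1\ge\min\{|Z_1|,|Z_1'|\}^2/t$. Therefore
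$$\mathbb E(1-A_1)^2\le C\,\mathbb E\min\{1,t^2|Z_1|^{-4}\}=\begin{cases}O(t)&(\mathbb F=\mathbb C),\\ O(t^2\ln(1/t))&(\mathbb F=\mathbb H).\end{cases}$$
As $t=\Theta(1/p)$ and $h\to1$, the bound (7) is $O(h^{2p})$ in the complex case and $(C+o(1))h^{2p}$ in the quaternion case. Together with (6) and Lem. 3.2, this proves both lower bounds. ∎

### C.3 Real Case

Here, revealing all moduli would lose a factor of two in the exponent. We show instead that the two products of the moduli reveal little about the sign.

**Reduction to two convolutions.** Let $\mu$ be the law of $\xi=(\ln|Z|,\ln|Z'|)$, and let
$$\nu(\cdot)=\mathbb E\big[\mathrm{sgn}(ZZ')\,1\{\xi\in\cdot\}\big].$$
By (3), $0\le\nu\le\mu$, and $\nu$ has mass $h$. So we can write
$$\mu=h\,\mu_0+(1-h)\,\mu_1,\qquad \mu_0=\nu/h,$$
where $\mu_0,\mu_1$ are probability measures. Both are invariant under swapping the two coordinates, and $1-h=\Theta(p^{-1/2})$.

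For positive measures, let $\mathcal J(\alpha,\alpha')=\int(d\alpha/d\alpha')^2\,d\alpha'$. This functional increases in $\alpha$ and decreases in $\alpha'$. It is jointly convex and homogeneous of degree one. It is multiplicative over product measures, and it does not increase when both measures are pushed forward by the same map.

Under $P_\pm$, the sign of $U$ is a fair coin that is independent of $\mathrm{sgn}(UV)$, $|U|$ and $|V|$. The two values of $\mathrm{sgn}(UV)$ split the law of $(\ln|U|,\ln|V|)$ into the parts $(\mu^{*p}\pm\nu^{*p})/2$, and the two hypotheses exchange these parts. Using $1-\sqrt{1-a^2}\le a^2$, we get
$$\mathrm{Hel}^2\le2\,\mathcal J(\nu^{*p},\mu^{*p}).\tag{8}$$

Let $n=\lfloor p^{0.9}\rfloor$ and $m=p-n$. We couple the first $m$ factors of the two convolutions, and use the last $n$ factors to hide the remaining discrepancy.

**Coupling.** Call $(u,v)\in\mathbb R^2$ *typical* if $|u|\le p^{0.1}$ and $|u-v|\le p^{-0.4}$. The ratio $Z'/Z$ equals $\rho$ plus $\sqrt t$ times a standard Cauchy variable, and $\ln|Z|$ has exponential tails. So a draw from $\mu$ is atypical with probability $O(p^{-0.1})$. The same holds for $\mu_0\le\mu/h$.

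Draw $\xi_1,\dots,\xi_m$ independently from $\mu_0$. For a large enough constant $K=K(\epsilon)$, let $E$ be the event that at most $Kp^{0.9}$ of them are atypical. Chernoff's bound gives $\Pr(E^c)\le e^{-p^{0.9}}$.

Now mark each index independently with probability $1-h$, and replace each marked $\xi_i$ by a fresh draw from $\mu_1$. Let $X$ and $X'$ be the sums before and after this step, so that $X\sim\mu_0^{*m}$ and $X'\sim\mu^{*m}$. For a large enough constant $K'=K'(\epsilon)$, let $F$ be the event that $z=X-X'$ satisfies
$$|z_1|\le K'p^{0.6},\qquad |z_1-z_2|\le K'p^{0.1}.\tag{9}$$
We claim that
$$\Pr(F\mid\xi_1,\dots,\xi_m)\ge q:=e^{-O(p^{0.4})}\quad\text{on }E.\tag{10}$$
To see this, we impose four conditions in turn.

1. No atypical index is marked. This has probability at least $h^{Kp^{0.9}}=e^{-O(p^{0.4})}$.
2. The number $N$ of marks is at most $2p(1-h)=O(\sqrt p)$. By Markov's inequality, this has conditional probability at least $1/2$.
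3. All coordinates of the fresh draws are at most $p^{0.1}$ in absolute value. Since $\mu_1\le\mu/(1-h)$, this has conditional probability $1-o(1)$.
4. The sum of the differences $u-v$ over the fresh draws is at most $2p^{0.1}$ in absolute value.

Given the first three conditions and the marks, the differences in condition 4 are independent, symmetric and bounded by $2p^{0.1}$. Reversing their signs one at a time takes their sum to its negative, through $N+1$ identically distributed values. At least one of these values lies within $2p^{0.1}$ of zero. So condition 4 has conditional probability at least $1/(N+1)$.

Under these conditions, we remove $O(\sqrt p)$ typical terms and add fresh terms that satisfy conditions 3 and 4. This implies (9) and proves (10).

Restrict the joint law to $E\cap F$ and weight it by $1/\Pr(F\mid\xi_1,\dots,\xi_m)$. Let $\Pi$ be the resulting measure of $(X,X')$. Its first marginal $\Pi_1$ is the law of $X$ restricted to $E$. By (10), its second marginal satisfies $\Pi_2\le\mu^{*m}/q$.

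**Smoothing.** Let $G=\mu^{*n}$, and let $G_z$ be its translate by a vector $z$ satisfying (9). We can realize $G_z$ by replacing each of the $n$ pairs $(Z,Z')$ with $(e^{z_1/n}Z,\,e^{z_2/n}Z')$. In the standard normal coordinates $(Z,(Z'-\rho Z)/\sqrt t)$, this is the linear map
$$R=\begin{pmatrix}e^{z_1/n}&0\\ \rho\,(e^{z_2/n}-e^{z_1/n})/\sqrt t&e^{z_2/n}\end{pmatrix}=I+O(p^{-0.3}).$$
A Gaussian integral gives
$$\mathcal J\big(\mathcal N(0,RR^\top),\mathcal N(0,I)\big)=\det\big(I-(RR^\top-I)^2\big)^{-1/2}=1+O(p^{-0.6}).$$
Taking the product over the $n$ pairs yields $\mathcal J(G_z,G)\le e^{O(p^{0.3})}$. Since $\mu^{*p}\ge q\,\Pi_2*G$, convexity gives
$$\mathcal J(\Pi_1*G,\mu^{*p})\le\frac1q\,\mathcal J(\Pi_1*G,\Pi_2*G)\le\frac1q\int\mathcal J(G_{X-X'},G)\,d\Pi\le e^{O(p^{0.4})}.$$

**Conclusion.** Write $\nu^{*p}=\alpha+\alpha'$ with $\alpha=h^m\,\Pi_1*\nu^{*n}\le h^m\,\Pi_1*G$. The remainder satisfies $0\le\alpha'\le\mu^{*p}$ and has mass at most $\Pr(E^c)$. Hence $\mathcal J(\alpha',\mu^{*p})\le\Pr(E^c)$. Since $h^{-2n}=e^{O(p^{0.4})}$ and $h^{2p}=e^{-\Theta(\sqrt p)}$, we obtain
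$$\mathcal J(\nu^{*p},\mu^{*p})\le2h^{2m}e^{O(p^{0.4})}+2e^{-p^{0.9}}\le h^{2p}\,e^{O(p^{0.4})}.$$
Together with (6), (8) and Lem. 3.2, this proves the real lower bound. ∎

### C.4 Proof of Proposition 3.4

Let $d_i=d$. Apply an independent uniform rotation to each pair $(x_i,y_i)$ of Appendix C.1. This leaves the laws $P_\pm^{\otimes D}$ of the sketches unchanged.

Collect the real coordinates of $w_{i,1},\dots,w_{i,D}$ in a matrix $W_i\in\mathbb R^{\beta D\times d}$. The sketches are functions of the matrices $W_iY_i$, where $Y_i\in\mathbb R^{d\times2}$ is a uniform orthonormal frame. For $d\geq\beta D$, write $W_i=(W_iW_i^\top)^{1/2}O_i$, where $O_i$ has orthonormal rows.

Given $W_i$, the matrix $O_iY_i$ is distributed as a $\beta D\times2$ block of a uniform orthogonal matrix. A block of fixed size, multiplied by $\sqrt d$, converges in total variation to a standard Gaussian matrix as $d\to\infty$ (Diaconis et al., 1992). Also, $\beta W_iW_i^\top/d\to I$ in probability.

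Under each hypothesis, the total variation distance between the joint law of weights and sketches and the product of its marginals thus tends to zero. A successful decoder for every large $d$ therefore forces the distance between $P_+^{\otimes D}$ and $P_-^{\otimes D}$ to be at least $1-2\delta$. This is all that (6) used. ∎

## D FEATURE MAPS

### D.1 Lower Bound of Theorem 3.6

**Normalization.** The hypothesis for $x=y$ shows that $|\,\|\phi(\Phi(x))\|^2-1|\le\epsilon$ with probability at least $1-\epsilon$. Replace $\phi$ by $\phi/\|\phi\|$ wherever it is nonzero. We then have $\|\phi\|\le1$ and, for all inputs,
$$\big|\mathbb E\langle\phi(\Phi(x)),\phi(\Phi(y))\rangle-k\big|\le8\epsilon .\tag{11}$$

Take $\rho_i=\rho=e^{-1/p}$, so that $k=1/e$. We view functions of the sketch as functions of the $pD$ Gaussians $Z_{i,\ell}$. Let $T$ be the Gaussian noise operator with correlation $\rho$, and write $\mathcal S(f)=\langle f,Tf\rangle_{L^2}$. Define
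$$f(u)=\frac{\phi(u)-\phi(-u)}2\;1\big\{\max_\ell|u_\ell|^2\le D/\epsilon\big\}.$$
The indicator vanishes with probability at most $\epsilon$, since $\mathbb E|U_\ell|^2=1$. Applying (11) to $(x,y)$ and $(x,-y)$ therefore gives
$$\mathcal S(f)\ge e^{-1}-10\epsilon,\qquad \|f\|_{L^2}\le1 .\tag{12}$$

Write $D/\epsilon=e^{(\sigma-\Delta)p}$. We may assume $\Delta>0$, and we have $\Delta\le\sigma<1$.

**Decomposition by phases.** After complexifying the Hilbert space, expand $f=\sum_\chi f_\chi$ in characters of the phases of $U_1,\dots,U_D$. Here $\chi\in\mathbb Z^D$ in the complex case and $\chi\in\{0,1\}^D$ in the real case. Since $f$ is odd, only terms with odd $\|\chi\|_1$ occur. The operator $T$ commutes with rotations of each $Z_{i,\ell}$, so $\mathcal S(f)=\sum_\chi\mathcal S(f_\chi)$.

For every $i$, rotating $Z_{i,\ell}$ acts on $f_\chi$ by the character $\chi_\ell$. All Hermite components of $f_\chi$ thus have degree at least $p\|\chi\|_1$. This gives
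$$\mathcal S(f_\chi)\le e^{-3}\|f_\chi\|_{L^2}^2\qquad\text{if }\|\chi\|_1\ge3 .\tag{13}$$

**Terms with $\|\chi\|_1=1$.** Such a term has the form $U_\ell\,\psi$ or $\bar U_\ell\,\psi$. The function $\psi$ depends only on the moduli, and vanishes unless $|U_\ell|^2\le D/\epsilon$. The operator $T$ is a tensor product of positive contractions, so removing the noise from the other rows can only increase $\mathcal S$. We may therefore condition on the other rows.

Let $\tilde P$ be the law of row $\ell$ reweighted by $|U_\ell|^2$. Under $\tilde P$, the variables $u_i=b|Z_{i,\ell}|^2$ are independent $\mathrm{Gamma}(b+1)$. We represent them as $u_i=|G_i|^2/2$ with $G_i\sim\mathcal N(0,I_{\beta+2})$. Let $\tilde T$ be the noise operator with correlation $\rho$ on the $G_i$.

By Appendix A.1, $U_\ell\prod_i\mathcal L_{n_i}^{(b)}(u_i)$ is an eigenfunction of $T$ with eigenvalue $\rho^{p+2\sum_in_i}$, and so is its conjugate. The function $\prod_i\mathcal L_{n_i}^{(b)}(u_i)$ is an eigenfunction of $\tilde T$ with eigenvalue $\rho^{2\sum_in_i}$. The conditional value of $\mathcal S$ is thus $e^{-1}\langle\psi,\tilde T\psi\rangle_{\tilde P}$.

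We apply Gaussian hypercontractivity (Nelson, 1973) to the scalar function $\|\psi\|$, followed by Hölder's inequality:
$$\langle\psi,\tilde T\psi\rangle_{\tilde P}\le\|\psi\|_{L^{1+\rho}(\tilde P)}^2\le\|\psi\|_{L^2(\tilde P)}^2\;\tilde P\{|U_\ell|^2\le D/\epsilon\}^{\frac{1-\rho}{1+\rho}} .$$
Under $\tilde P$, the variable $\ln|U_\ell|^2$ is a sum of $p$ i.i.d. terms with mean $\sigma$ and exponential tails. By Chernoff's bound, the last probability is at most $e^{-c\Delta^2p}$. Moreover, $(1-\rho)/(1+\rho)\ge1/(3p)$. Averaging over the other rows gives
$$\mathcal S(f_\chi)\le e^{-1-c\Delta^2}\|f_\chi\|_{L^2}^2\qquad\text{if }\|\chi\|_1=1 .\tag{14}$$

Combining (12), (13) and (14), we get $e^{-1}-10\epsilon\le e^{-1-c\Delta^2}$. Hence $\Delta\le C\sqrt\epsilon$, as claimed. ∎

### D.2 Upper Bound of Theorem 3.6

Let $B=\exp(\sigma p+K\sqrt p)$. Chebyshev's inequality under $\tilde P$ gives
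$$\mathbb E\big[|U|^2\,1\{|U|^2>B\}\big]\le C/K^2,$$
and the same holds for $V$. Split $\langle U,V\rangle$ according to whether $\max\{|U|,|V|\}^2$ exceeds $B$. The large part has a mean absolute value of at most $2C/K^2$. The small part has a second moment of at most $B$. Therefore
$$\mathbb E\,\Big|\frac1D\sum_{\ell=1}^D\langle U_\ell,V_\ell\rangle-k\Big|\le\frac{4C}{K^2}+\sqrt{\frac BD}.$$
For $K=\sqrt{8C}/\epsilon$ and $D=\lceil4B\epsilon^{-4}\rceil$, the right side is at most $\epsilon^2$. Markov's inequality completes the proof. ∎
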